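# Identifying Regular Trace Languages with Few Queries Requires Transitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferretti and Mauri identified by queries a subclass of the regular trace languages, assuming a transitive concurrence relation. We show that transitivity is exactly the condition under which the whole class can be identified with few queries. The alphabet is fixed, hypotheses are regular trace languages of any size, and queries are counted as a function only of the number $n$ of states of a DFA generating the target. For a transitive relation, $O(n\log n)$ queries suffice. For every other relation, $2^{\Theta(n\log n)}$ are necessary and sufficient, as for exhaustive search. A deterministic algorithm then needs this many *equivalence* queries, even with unlimited time, unlimited membership queries and shortest counterexamples. No unproved assumption is used.

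## 1 Introduction

Angluin's algorithm [An87] identifies an $n$-state DFA with membership queries and at most $n$ equivalence queries, however long the counterexamples are. Ferretti and Mauri [FM94] adapted it to regular trace languages, which need not be recognizable, under two restrictions: the concurrence relation is transitive, and the target has an *isolating* regular expression. We ask how far these restrictions can be removed if we give up efficient computation and only count queries. The second one can be removed easily. The first cannot then be removed for any non-transitive relation.

Transitivity is known to characterize closure of the regular trace languages under complement [AW86, Sa87] and decidability of their equivalence problem [AH89]; see [XZKW26] for recent related work. Neither fact gives a bound on queries, and we know of no earlier query lower bound for this class. The classical negative results for nondeterministic automata either forbid membership queries and bound the size of hypotheses [An90], or concern running time and rest on cryptographic assumptions [AK95]. On strings, even nondeterministic automata can be identified with polynomially many queries when hypotheses may have any size. Our lower bounds therefore come from commutation.

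They follow from one construction, which also gives an example of independent interest. For each non-transitive relation there is a uniformly decidable sequence of trace languages $T_n$, generated by $n$-state DFAs, such that every automaton generating $T_n$ has Kolmogorov complexity $\Omega(n\log n)$. Thus $O(\log n)$ bits specify a decision procedure for $T_n$, but no automaton for it, however large, has a short description.

Several ingredients are borrowed. Using a commuting letter as a counter, and accepting all incorrect encodings of a computation, are standard in undecidability proofs [Ib78, AH89]. The adversary that loses one candidate per query goes back to [An88], and underlies the lower bounds through certificates and consistency dimension [HPRW96, CF20]. Lower bounds for computable learners that are linear in the number of candidates are known for specially built numberings of recursive functions [FBP91]. What is new here is a family of small automata from which no hypothesis can compute a majority vote without depending on one identifiable member.

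## 2 Definitions and Notations

Fix a finite alphabet $\Sigma$ and a symmetric irreflexive *concurrence relation* $\theta$ on it. A *trace* $[w]$ is the class of a string $w$ under the congruence generated by $ab=ba$ for $(a,b)\in\theta$. The relation is *transitive* if $(a,c),(c,b)\in\theta$ and $a\ne b$ imply $(a,b)\in\theta$.

A finite automaton *generates* the set of traces of the strings it accepts, and the sets so generated are the *regular* trace languages. We write $RTL_\theta(n)$ for those generated by a DFA with at most $n$ states. There are $2^{O(n\log n)}$ such DFAs. Logarithms are binary.

A *membership query* asks whether a trace belongs to the target. An *equivalence query* proposes a nondeterministic automaton of any size. The teacher either confirms that it generates the target, which is then *identified*, or returns a trace on which the two differ. In all lower bounds the learner is told $n$.

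We use the following known result. If $\theta$ is transitive, regular trace languages are closed under complement [AW86, Sa87], and their equivalence and disjointness are decidable [AH89]. An automaton for a complement can then be found by trying all automata in turn, so all Boolean operations are effective.

A *system* $F$ is a finite set of equations
$$\sum_{0\le i,l\le r} f_{il}\,m_im_l=0$$
with integer coefficients, where $r\ge2$, $m_0=1$, and the unknowns $m_1,\dots,m_r$ are positive integers. Let $W_F$ be the set of pairs $(m_1,m_2)$ that occur in solutions. By the Davis–Putnam–Robinson–Matiyasevich theorem [Ma93], from an index of a recursively enumerable set $W$ of pairs of positive integers one can compute a system with $W_F=W$. (The degree is reduced to two by introducing unknowns for products.)

Let $\Gamma=\{\mathtt p,\mathtt d,\mathtt 1,\#\}$. A *counter automaton* is a nondeterministic automaton on $\Gamma$, possibly with empty moves, whose transitions carry integer weights. It accepts $w$ if some path from the initial state to a final state reads $w$ and has total weight $0$. It is *$\Delta$-bounded* if it has no empty moves, at most $\Delta$ transitions leave each state, and all weights lie in $[-\Delta,\Delta]$.

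Suppose that $\theta$ is not transitive. Take distinct letters $a,b,c$ such that $c$ commutes with $a$ and $b$, while $a$ and $b$ do not commute. Fix $\Delta\geq 1$ and a morphism $h$ sending the letters of $\Gamma$ to the four strings of $\{a,b\}^2$. For $L\subseteq\Gamma^*$ put
$$\iota(w)=[h(w)c^{2\Delta|w|}],\qquad Z=\{[h(w)c^e]: w\in\Gamma^*,\ e\ne2\Delta|w|\},\qquad \widehat L=\iota(L)\cup Z .$$
The map $\iota$ is injective, and its range is disjoint from $Z$.

**Lemma 1.** *(i) If $L$ is accepted by a $\Delta$-bounded automaton with $s$ states, then $\widehat L$ is generated by a DFA with $O(s)$ states, where the constant depends only on $\Delta$.*

*(ii) From an automaton generating $\widehat L$ one can compute a counter automaton accepting $L$.*

*Proof.* (i) Number the transitions leaving each state from $0$. Replace transition number $j$, with letter $\gamma$ and weight $g$, by a path spelling $c^jh(\gamma)c^{2\Delta+g-j}$. The strings leaving one state form a prefix code, so merging common prefixes gives a DFA with $O(s)$ states. It generates the traces $[h(w)c^{2\Delta|w|+g}]$ such that $w$ labels a path of weight $g$ from the initial state to a final state. Those outside $Z$ form exactly $\iota(L)$.

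Let $B_=$, $B_\le$ and $B_<$ consist of the strings $h(\gamma)c^e$ with $e=2\Delta$, $e\le2\Delta$ and $e<2\Delta$, respectively. The fixed regular language $B_=^*c^+\cup B_\le^*B_<B_\le^*$ generates $Z$. A product construction gives a DFA for the union.

(ii) Turn the $c$-transitions into empty moves of weight $1$. On reading $\gamma$, add weight $-2\Delta$ and simulate two transitions spelling $h(\gamma)$, allowing $c$-moves between them. The result accepts $w$ exactly when the given automaton accepts some string of $\iota(w)$. □

## 3 Main Results

We construct $k^k$ languages, each accepted with $O(k)$ states. An input lists numbers $z,x_1,x_2,\dots$, and the $u$-th language tests whether $x_u=z$. In a valid input all the $x_u$ are equal, with at most one exception. The index of the exception is written using long unary numbers. A counter can read it, but then it is not available for comparing $x_u$ with $z$. A system $F$ controls which exceptions are allowed.

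### 3.1 Writing a Table

Fix a system $F$ and $k\ge2$, and put $N=k^k$. For $1\le u\le N$ write $u-1=\sum_{i=1}^k(d_i-1)k^{i-1}$ with $1\le d_i\le k$. The *name* of $u$ is
$$\nu_u=\mathtt p^1\mathtt d^{d_1}\,\mathtt p^2\mathtt d^{d_2}\cdots\mathtt p^k\mathtt d^{d_k}.$$
We call $\mathtt p^i\mathtt d^{d_i}$ the *entry* with *position* $i$ and *digit* $d_i$.

A positive integer $x$ is written as the *block* $\langle x\rangle=\mathtt 1^x\#$. A *row* consists of blocks $\langle X_l\rangle$ and $\langle Y_{il}\rangle$, for $0\le i,l\le r$, in a fixed order. A *table* is a string
$$\langle z\rangle\ \ \nu_1\langle x_1\rangle R_1\ \cdots\ \nu_N\langle x_N\rangle R_N\ \ R_{N+1}\cdots R_J\qquad(J\ge N),$$
where $R_j$ is a row, whose values we denote by $X_l(j)$ and $Y_{il}(j)$. The table is *valid* if the following conditions hold.

- **(V1)** Each $X_l(j)$ is independent of $j$. We write $X_l$ for it.
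- **(V2)** For all $i,j$ there is $\beta_i(j)\in\{0,1\}$ with $Y_{il}(j)=(1+\beta_i(j))X_l$ for every $l$. We put $m_i=\sum_j\beta_i(j)$.
- **(V3)** $X_i=m_iX_0$ for every $i$. In particular, $m_0=1$ and all $m_i$ are positive.
- **(V4)** $m_1=N$, $m_2\le N$, and $(m_1,\dots,m_r)$ solves $F$.
- **(V5)** $\beta_0(m_2)=1$.
- **(V6)** $|x_u-x_{u'}|\le(\beta_0(u)+\beta_0(u'))X_0$ for all distinct $u,u'\le N$.

We call $m_2$ the *exception* of the table. Given (V1)–(V5), condition (V6) says that the $x_u$ with $u\ne m_2$ have a common value $x$, and that $|x_{m_2}-x|\le X_0$. A valid table is *false* if $x\ne z$. Define
$$K=\Gamma^*\setminus\{\text{false tables}\},\qquad K_u=\Gamma^*\setminus\{\text{valid tables with }x_u\ne z\}.$$
These languages depend on $F$ and $k$. The definitions give:

> $(*)$ $K_u$ and $K$ can differ only on valid tables with exception $u$. In particular, $K_u=K$ if $(N,u)\notin W_F$.

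**Lemma 2.** *For every $F$ there is $\Delta$ such that, for all $k$ and $u$, the language $K_u$ is accepted by a $\Delta$-bounded automaton with $O(k)$ states. The constant depends only on $F$.*

*Proof.* We list conditions that together define the valid tables. For each one we give automata which, among the strings satisfying all earlier conditions, accept exactly those violating it. Their union accepts exactly the strings that are not valid tables. The number of automata, their weights and their out-degrees will depend only on $F$.

*Linear tests.* Let $\Lambda$ be a linear combination of block values, with bounded integer coefficients that the finite control assigns while reading. The coefficients may depend on guessed rows.

- To test $\Lambda=0$, give each $\mathtt 1$ the coefficient of its block as weight.
- To test $\Lambda>0$, allow each positive weight to be lowered to any nonnegative integer, and require at least one strict decrease. This also gives tests for $\Lambda<0$ and $\Lambda\ne0$.
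- If $\Lambda'$ is a sum of distinct blocks, test $0<\Lambda<\Lambda'$ by subtracting an extra $1$ on some, but not all, of the letters $\mathtt 1$ in those blocks.

*Being a table.* This amounts to five conditions.

1. The string has the shape of a table, with one or more arbitrary members of $(\mathtt p^+\mathtt d^+)^+$ as names.
2. Positions and digits are at most $k$, and each name starts with position $1$ and ends with position $k$.
3. Adjacent entries of a name have consecutive positions.
4. The first name has all digits $1$. The last name, and no other, has all digits $k$.
5. Each name after the first is the successor of the preceding one.

Condition 1 is a fixed regular condition. Violations of 2 and 4 are found by counting up to $k$ in the states. A violation of 3 is found by comparing two positions with the counter.

For 5, guess a name and one of its entries. While reading the earlier entries of that name, record whether all their digits are $k$, which determines the carry. Add the position of the guessed entry to the counter, and store in the state the digit that the successor must have at that position. Then guess an entry of the next name, subtract its position, and check that its digit differs from the stored one. This takes $O(k)$ states.

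*Being valid.* Each violation is found by a linear test with a number of states independent of $k$.

- (V1) fails iff $X_l(j)\ne X_l(j')$ for some $l,j,j'$.
- (V2) fails iff, for some $i,j$, either some $Y_{il}(j)$ lies outside $[X_l(j),2X_l(j)]$, or
$$0<\sum_l\big(Y_{il}(j)-X_l(j)\big)<\sum_lX_l(j).$$
- Put $S_{il}=\sum_j(Y_{il}(j)-X_l(j))$, which now equals $m_iX_l$. Then (V3) fails iff $S_{i0}\ne X_i(1)$ for some $i$.
- Now $S_{il}=m_im_lX_0$. So (V4) fails iff $X_1(1)\ne\sum_{j\le N}X_0(j)$, or $X_2(1)>X_1(1)$, or $\sum f_{il}S_{il}\ne0$ for some equation of $F$. The rows $j\le N$ are recognized by the names preceding them.
- (V5) fails iff, for some $j$,
$$2\Big(\sum_{j'\le j}X_0(j')-X_2(1)\Big)+Y_{00}(j)-X_0(j)=0 .$$
Indeed, the left side equals $(2(j-m_2)+\beta_0(j))X_0$.
- (V6) fails iff, for some distinct $j,j'\le N$,
$$x_j-x_{j'}-(Y_{00}(j)-X_0(j))-(Y_{00}(j')-X_0(j'))>0.$$

Finally we add an automaton which, among valid tables, accepts those with $x_u=z$. It adds $z$ to the counter, guesses a name, checks that it is $\nu_u$, and subtracts the next block. To check the name, it counts the position $i$ of each entry along one chain of $k$ states. It then jumps into a second chain, at the point from which exactly $d_i$ letters $\mathtt d$ are counted down. This takes $O(k)$ states. □

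### 3.2 Choosing a Row

We now show that an automaton accepting $K$ must rely on some $x_u$, and that such a $u$ can be computed. In the next two lemmas, $H$ is a counter automaton with $q$ states and weights in $[-D,D]$, where $D\ge1$, and $P=q!$.

**Lemma 3.** *Given $H$ and $G\ge1$, one can compute $B>GP$ with the following property. From any path reading $\mathtt 1^B$ one can compute an integer $\alpha$, with $|\alpha|\le qDP$, such that for every integer $e\ge-G$ there is a path with the same ends that reads $\mathtt 1^{B+eP}$ and whose weight is the original weight plus $e\alpha$.*

*Proof.* Let $S\geq1$ bound the number of simple cycles of $H$, and put $B=q^2+qSGP$. Cut the path at the first visit to each state. From each piece remove simple cycles until it repeats no state. What remains has the same ends, visits the same states, and has fewer than $q^2$ transitions. The removed cycles can therefore be inserted again with any multiplicities.

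Each removed cycle reads at most $q$ letters, so at least $SGP$ of them read a letter. Hence some cycle, reading $p$ letters with $1\le p\le q$, was removed at least $GP$ times. Let $g$ be its weight and put $\alpha=gP/p$. Insert all the cycles again, changing the multiplicity of this one by $eP/p$. □

**Lemma 4.** *There is an algorithm which, on input $F,k,H$, either outputs one number $u\in\{1,\dots,N\}$ or outputs nothing, possibly running forever. If $(N,1)\in W_F$ and $H$ accepts exactly $K$, then it outputs a number $u$, and $(N,u)\notin W_F$.*

*Proof.* Put $G=NqDP$ and take $B$ from Lemma 3. For a string $y$, let $\tau(y)$ be the set of triples $(s,s',g\bmod G!)$ such that some path from state $s$ to state $s'$ reads $y$ and has weight $g$. Under composition of triples, $\tau$ is a morphism into a semigroup with $2^{q^2G!}$ elements. Put $E=GP\cdot(2^{q^2G!})!$. The $E$-th power of every element of this semigroup is idempotent, so
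$$\tau(y^{eE})=\tau(y^E)\qquad\text{for all }y\text{ and all }e\ge1. \tag{1}$$

*Tables that look alike.* For a solution $m$ of $F$ with $m_1=N$ and $m_2\le N$, define a table $w(m)$ as follows.

- Put $z=x_1=\dots=x_N=B$, and $X_i=m_iE$ for every $i$.
- Let $J$ be least such that $J\ge\max_i m_i$ and $J-N$ is a positive multiple of $E$.
- Let $\beta_0(j)=1$ exactly for $j=m_2$. For $i\ge1$, let $\beta_i(j)=1$ exactly for $j\le m_i$. These bits determine the $Y_{il}(j)$.

This table is valid, has exception $m_2$, and is not false. Write
$$w(m)=\mathtt 1^By_0\,\mathtt 1^By_1\cdots\mathtt 1^By_N,$$
where the displayed powers represent $z,x_1,\dots,x_N$.

Every value in every row is a positive multiple of $E$. By (1), all rows of all these tables have the same image under $\tau$. The number of rows after $R_N$ is also a positive multiple of $E$. Using (1) again, we conclude that *$\tau(y_j)$ does not depend on $m$*, for each $j$.

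*The algorithm.* Search for a solution $m$ with $(m_1,m_2)=(N,1)$, and then for an accepting path of $H$ on $w(m)$. Apply Lemma 3 to its subpaths on the displayed powers, obtaining $\alpha_0,\alpha_1,\dots,\alpha_N$. Output the least $u\ge1$ with $\alpha_u\ne0$, if there is one.

From now on assume that $(N,1)\in W_F$ and that $H$ accepts exactly $K$. Then both searches succeed. Put $A=\alpha_1+\dots+\alpha_N$, and note that $|A|,|\alpha_0|\le G$.

*There is an output.* For $\kappa,\mu\ge-G$, change $z$ to $B+\kappa P$ and every $x_j$ to $B+\mu P$. The table stays valid, and it is false if $\kappa\ne\mu$. By Lemma 3 it labels a path from the initial state to a final state with weight $\kappa\alpha_0+\mu A$.

If $\alpha_0+A\ne0$, the choice $(\kappa,\mu)=(A,-\alpha_0)$ makes $H$ accept a false table. If $A=0$, so does $(\kappa,\mu)=(0,1)$. Hence
$$A=-\alpha_0\ne0,$$
and some $u$ is output.

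*The output is not an allowed exception.* Suppose that $m'$ is a solution with $(m'_1,m'_2)=(N,u)$. In our accepting path, keep the subpaths on the displayed powers. Replace the subpath on each $y_j$ by a path on the corresponding factor of $w(m')$, with the same ends and the same weight modulo $G!$. We obtain a path on $w(m')$ from the initial state to a final state. Its weight $g$ is divisible by $G!$, and hence by $A$.

Since $\alpha_u\ne0$, there is $\sigma\in\{0,|A|\}$ with $g+\sigma\alpha_u\ne0$. This number is divisible by $A$, so there are distinct $\kappa,\mu\ge0$ with
$$(\mu-\kappa)A=-(g+\sigma\alpha_u).$$
In $w(m')$, increase $z$ by $\kappa P$, increase $x_u$ by $(\mu+\sigma)P$, and increase every other $x_j$ by $\mu P$. The new table is valid, because its exception is $u$ and $\sigma P\le GP\le X_0$. It is false, because $\kappa\ne\mu$. But Lemma 3 gives it a path from the initial state to a final state with weight
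$$g+\kappa\alpha_0+\mu A+\sigma\alpha_u=0.$$
So $H$ accepts a false table, a contradiction. □

We next choose $F$ so that it allows exactly the exceptions needed to defeat all automata with short descriptions. The *Kolmogorov complexity* of an automaton is the length of a shortest binary program that prints it on a fixed optimal universal machine.

**Theorem 5.** *Let $\theta$ be non-transitive. There are $\delta>0$ and languages $T_n\in RTL_\theta(n)$, defined for all large $n$, such that:*

1. *one algorithm decides, given $n$ and a trace $t$, whether $t\in T_n$;*
2. *every automaton generating $T_n$, of any size, has Kolmogorov complexity at least $\delta n\log n$.*

*Proof.* Given a system $F$, enumerate a set $V_F$ by doing the following in parallel for all $k\ge2$, with $N=k^k$. Enumerate $(N,1)$, and run every program of length at most $\log N-2$. Whenever one of them halts and prints a counter automaton $H$, run the algorithm of Lemma 4 on $F,k,H$. If it outputs $u$, enumerate $(N,u)$.

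An index of $V_F$ is computable from $F$, and a system is computable from an index. By Kleene's recursion theorem, there is therefore a system $F$ with $W_F=V_F$. Fix it, and fix the $\Delta$ given by Lemma 2.

For each $k$, fewer than $N/2$ programs are run. Since $N\ge4$, some $u\le N$ has $(N,u)\notin W_F$. By $(*)$, $K=K_u$ for this $u$. Lemmas 2 and 1(i) then give $\widehat K\in RTL_\theta(Ck)$, with $C$ independent of $k$.

Suppose that a program of length at most $\log N-2$ printed a counter automaton accepting $K$. By Lemma 4, we would enumerate into $V_F$ a pair outside $W_F$, which is impossible. By Lemma 1(ii), every automaton generating $\widehat K$ thus has complexity at least $k\log k-O(1)$.

Let $T_n$ be $\widehat K$ for $k=\lfloor n/C\rfloor$. Membership is decided by undoing $\iota$, checking that the string is a table satisfying (V1)–(V6), and comparing $x$ with $z$. □

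The bound is optimal up to the value of $\delta$, since an $n$-state DFA can be written with $O(n\log n)$ bits.

### 3.3 Identifying Regular Trace Languages

Fix a computable ordering of the traces by length, with ties broken lexicographically. We can now state the classification.

**Theorem 6.** *Fix $\Sigma$ and $\theta$.*

*(a) If $\theta$ is transitive, a deterministic algorithm identifies every target in $RTL_\theta(n)$ with $O(n\log n)$ equivalence queries and no membership queries, without being told $n$. For every $\theta$, the same holds with $2^{O(n\log n)}$ equivalence queries.*

*If $\theta$ is not transitive, there is $\varepsilon>0$ for which the following hold.*

*(b) Let $n$ be large. For every learner, even a randomized and non-computable one, and every $Q$, there are a target in $RTL_\theta(n)$ and a teacher such that the probability of identification within $Q$ queries in all is at most $Q\cdot2^{-\varepsilon n\log n}$.*

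*(c) For every deterministic algorithm and all sufficiently large $n$, the algorithm does not identify $T_n$ with fewer than $2^{\varepsilon n\log n}$ equivalence queries. This holds with no limit on time or membership queries, and with a teacher that always returns the least counterexample.*

*Proof.* (a) For general $\theta$, propose all DFAs in order of size. For transitive $\theta$ we use the usual halving algorithm [An88, Li88]. For $n'=1,2,4,\dots$, start with the list of all DFAs having at most $n'$ states. While the list is nonempty, propose the set of traces generated by more than half of its members. This is a Boolean combination of regular trace languages, so an automaton for it can be computed. After a counterexample, delete the members that are wrong on it, which are at least half of the list.

Each stage uses $O(1+n'\log n')$ queries. In the first stage with $n'\ge n$, a correct automaton is never deleted. The total is $O(n\log n)$.

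(b) Let $F$ have $r=2$ and no equations, so that $W_F$ contains every pair. By Lemma 4, no counter automaton accepts $K$. By Lemma 1(ii), $\widehat K$ is not regular. For each automaton $\mathcal A$ on $\Sigma$, fix a trace $t_{\mathcal A}$ on which the language it generates differs from $\widehat K$.

By Lemmas 2 and 1(i), all the languages $\widehat K_1,\dots,\widehat K_N$ belong to $RTL_\theta(n)$ for some $k=\Omega(n)$. The teacher for $\widehat K_u$ answers a proposal $\mathcal A$ with $t_{\mathcal A}$ whenever this is a counterexample, and gives any correct answer otherwise.

Fix the learner's random choices. Run it for $Q$ queries, answering membership queries according to $\widehat K$ and each proposal $\mathcal A$ with $t_{\mathcal A}$. At most $Q$ traces are queried or returned. By $(*)$, on each of them at most one $\widehat K_u$ differs from $\widehat K$. For all but at most $Q$ values of $u$, this is therefore also the run against the teacher for $\widehat K_u$, and no proposal has been confirmed. Averaging over the random choices, some $u$ has success probability at most $Q/N$. Finally, $N=k^k=2^{\Omega(n\log n)}$.

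(c) Suppose that the $Q$-th equivalence query is the one confirmed. Given $n$ and $Q$, we can simulate the run up to that query. Membership queries are answered by Theorem 5(1). Each earlier proposal is wrong, so its least counterexample is found by testing the traces in order.

The confirmed automaton therefore has complexity at most $\log Q+2\log n+O(1)$, where the constant depends on the algorithm. By Theorem 5(2), $\log Q\ge(\delta/2)n\log n$ for all large $n$. □

The lower bounds use only the monoid $\{a,b\}^*\times c^*$. They therefore also apply to nondeterministic finite transducers with binary input and unary output, as targets and as hypotheses.

Determinism is necessary in (c). For any $\theta$, a randomized algorithm that is told $n$ can keep a list of the DFAs with at most $n$ states and propose a uniformly random member. After a counterexample of length $m$, it queries all traces of length at most $m$ and deletes the members that are refuted. Rank the members by the length of their shortest error. With probability at least $1/2$, the proposed one ranks at least as high as half of the list, and then either it is correct or the list is halved. So $O(n\log n)$ equivalence queries suffice on average. By (b), for non-transitive $\theta$ this saving must be paid for in membership queries.

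It is also necessary that queries be counted in terms of $n$ alone, as they are for DFAs in [CF20]. Our counterexamples can be very long. If the number of queries may grow polynomially with their length while hypothesis size remains free, no lower bound of this kind is possible. A learner that is told $n$ can run the halving algorithm with its hypotheses cut off at length $2^{n^2}$, since finite languages are regular, and switch to exhaustive search once a longer counterexample appears.

Our results concern the whole class of regular trace languages, and they do not settle the running time needed for the isolating languages of [FM94]. It would be interesting to know whether the languages of Theorem 5 can be chosen recognizable, or even cofinite.
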